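# EXACT POSTERIOR SIMULATION IN NEARLY LINEAR TIME FOR DIRICHLET PROCESS MIXTURES OF BOUNDED NORMAL MEANS

Claude

*Autonomous unpublished manuscript*

Recursive estimates of a mixing distribution were introduced because the Bayes estimate under a Dirichlet process prior seemed out of reach in large samples. We show that, asymptotically, the posterior can cost little more than reading the data. The model is the univariate normal location mixture with known variance and a base density bounded above and below on a compact interval. We construct a rejection sampler whose output has exactly the posterior distribution for every data set. If the observations are independent and normal with that variance and arbitrary means in the interval then, with probability tending to one, its expected cost is $O(n\log n)$ real-number operations. After two passes through the data, further independent draws of the mixing distribution, accurate to $n^{-1/7}$ in total variation, cost $n^{o(1)}$ each. The sampler proposes moments rather than clusterings and converts them to atoms by Gauss quadrature.

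**1. Introduction.** The Dirichlet process mixture [1, 8, 17] is the standard Bayesian model for an unknown mixing distribution. For normal observations it reads

$$X_i\mid\theta_i\sim N(\theta_i,1),\qquad \theta_i\mid F\sim F,\qquad F\sim\mathscr D(c,f_0),\tag{1}$$

independently for $i=1,\dots,n$, where $c$ is the precision and $f_0$ the base density. Given $\theta_1,\dots,\theta_n$, the posterior of $F$ is again a Dirichlet process, so the computational problem is to draw these variables. Their posterior is a sum over all partitions of the sample.

Newton [22] proposed a one-pass recursion as a substitute for the posterior mean $F_{\rm NPB}$. Tokdar, Martin and Ghosh [24] proved that it is consistent, while observing that it is not a posterior quantity. They also computed $F_{\rm NPB}$ by a refinement of sequential imputation [16]. In an example with $n=50{,}000$, ten thousand importance samples took almost six hours and had an effective sample size of one. Their Remark 7 attributes the difficulty to the exponential number of clusterings. This leaves open whether the posterior itself can be obtained at something like the cost of the recursion.

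Most posterior computation for (1) uses Markov chains [6, 21, 23], whose total cost depends on a mixing time. Franzolini and Gaffi [9] bound the cost of one iteration of the slice sampler, and Laplace-type approximations are studied in [10]. Mou et al. [19] prove polynomial mixing for a power posterior in a symmetric two-component mixture. Exact summation is possible for finite mixtures of discrete data, at a cost that is a power of $n$ growing with the size of the model [7, 14]. Perfect samplers for mixtures have been built by coupling from the past [4, 20]. To our knowledge, none of this work gives a sampler for (1), exact or approximate, with a nearly linear bound on its total cost.

In this paper we give such a sampler, assuming that $f_0$ is bounded above and below on a compact interval $\Theta$. No smoothness of $f_0$ is needed. The output is exact for every data set (Theorem 5). If the data are independent $N(\mu_i,1)$ with $\mu_i\in\Theta$ then, with probability tending to one, a draw takes on average a bounded number of likelihood evaluations and $O(n\log n)$ real-number operations (Theorem 9). The bound is uniform in the means. It therefore covers samples from any mixing distribution on $\Theta$, whether smooth, discrete, singular or changing with $n$. Under the same conditions, $F_{\rm NPB}$ and the marginal likelihood can be computed to accuracy $O(n^{-1/7})$ at the same order of cost (Corollary 11). These results are asymptotic and the constants are large.

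The likelihood is nearly a Gaussian function of $O(\log n/\log\log n)$ moments of $F$. We draw the well-determined moments from this Gaussian and draw some small atoms from a modified prior. The remaining atoms are then *solved for* by Gauss quadrature. The main work is to show that such a proposal, which does not consult the individual observations, is accepted with probability $n^{-o(1)}$.

The use of moments and quadrature for point estimation in mixtures is due to Lindsay [15] and Wu and Yang [25], and we borrow from [25] the control of higher moments by polynomial interpolation. The gamma process calculation in Section 2.1 follows Lo and Weng [18].

Section 2 reduces the problem to finitely many moments. Section 3 describes the sampler and proves that it is exact. Section 4 bounds its running time, and Section 5 discusses the limits of the result.

**2. Reduction to finitely many moments.** We use two assumptions, the second only in Section 4 and the Appendix.

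A1. $\Theta=[-M,M]$, and $f_0$ is a Lebesgue density on $\Theta$ with $1/B\le f_0\le B$.

A2. The observations are independent, $X_i\sim N(\mu_i,1)$, for arbitrary $\mu_1,\dots,\mu_n\in\Theta$.

Arithmetic, comparisons, exponentials, logarithms, evaluations of $f_0$, and draws from $f_0$ or from standard distributions have unit cost. Finding the roots of a polynomial costs a fixed power of its degree. Constants $C$ and the symbols $O$ and $o$ depend only on $(M,B,c)$. All estimates are for $n\ge n_0(M,B,c)$. Write $\phi$ for the standard normal density and put

$$k=\Big\lceil\frac{12\log n}{\log\log n}\Big\rceil,\qquad \Lambda=e^{(2M+1)\sqrt k},\qquad \epsilon_l=\sqrt{l!/n},\qquad \tau_j=\Lambda^5\epsilon_{2j}.$$

The following facts will be used without comment:

- $e^{Ck}=n^{o(1)}$ and $\Lambda^{C\sqrt k}=e^{O(k)}$.
- $\Lambda e^{-2M\sqrt k}$ exceeds any fixed power of $\log n$.
- $\epsilon_l$ is nondecreasing and log-convex in $l$, and $\epsilon_l\ge n^2$ for $l\ge k/2$.

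2.1. *A finite random measure.* For a finite positive measure $\gamma$ on $\Theta$, let $|\gamma|$ be its mass, $\#\gamma$ its number of atoms and $m_l(\gamma)$ its $l$th moment. Set

$$g_\gamma(x)=\int e^{\theta x-\theta^2/2}\gamma(d\theta),\qquad L(\gamma)=e^{-n|\gamma|}\prod_{i=1}^n g_\gamma(X_i).$$

On $(0,\infty)\times\Theta$ define

$$\lambda(dw,d\theta)=\psi(w,\theta)\,\frac{dw}{w}\,d\theta,\qquad \psi(w,\theta)=(e^{-w}-e^{-n^2w})\,cf_0(\theta).$$

This measure has mass $2c\log n$. A point from its normalization is obtained by drawing $\theta$ from $f_0$, and $w$ from an exponential law whose log-rate is uniform on $[0,2\log n]$.

Identify a finite set of points $(w_a,\theta_a)$ with the measure $\sum_a w_a\delta_{\theta_a}$, and let $\mathbb M=\sum_{N\ge0}\lambda^{\otimes N}/N!$. Then $n^{-2c}\mathbb M$ is the law of a Poisson process with intensity $\lambda$. For $\Phi\ge0$, the definition gives

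$$\int\sum_{S}\Phi(S,\gamma-S)\,\mathbb M(d\gamma)=\iint\Phi(S,\xi)\,\mathbb M(dS)\,\mathbb M(d\xi),\tag{2}$$

where $S$ on the left runs over the subcollections of atoms of $\gamma$.

LEMMA 1. *Let $\gamma$ have law proportional to $L\,d\mathbb M$. Given $\gamma$, draw $\theta_1,\dots,\theta_n$ independently, with laws proportional to $\phi(X_i-\theta)\gamma(d\theta)$. Let $n_1,n_2,\dots$ be the resulting cluster sizes and put $\chi=\prod_a(1-n^{-n_a})$. Then the law of $(\theta_1,\dots,\theta_n)$ has density proportional to $\chi$ with respect to the posterior under* (1). *The marginal likelihood under* (1) *equals*

$$\frac{(n+1)^n\,\Gamma(c)}{n^c\,\Gamma(c+n)}\ \prod_{i=1}^n\phi(X_i)\ \ \mathbb E(1/\chi)\int L\,d\mathbb M.\tag{3}$$

PROOF. Apply (2), taking $S$ to be the occupied atoms. The unoccupied atoms contribute $\int e^{-n|\xi|}\mathbb M(d\xi)=n^c$. Integrating out the weight of an atom occupied $s$ times gives

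$$\int_0^\infty w^{s-1}e^{-nw}(e^{-w}-e^{-n^2w})\,dw=(s-1)!\,(n+1)^{-s}(1-n^{-s}).$$

A partition with cluster values $\vartheta_a$ therefore receives the unnormalized weight

$$n^c(n+1)^{-n}\,\chi\,\Big\{\prod_a(n_a-1)!\,cf_0(\vartheta_a)\,d\vartheta_a\Big\}\prod_i e^{\theta_iX_i-\theta_i^2/2}.$$

The expression in braces, multiplied by $\Gamma(c)/\Gamma(c+n)$, is the prior law of $(\theta_1,\dots,\theta_n)$ under (1) [1, 17]. Both assertions follow. □

2.2. *Quadrature coordinates.* For a vector $m=(m_0,m_1,\dots)$ and a polynomial $P=\sum p_l\theta^l$, write $m[P]=\sum p_lm_l$. Let $\mathcal Q_j$ be the set of polynomials of degree $j$ that have leading coefficient $\pm1$, have all their roots in $\Theta$, and are nonnegative on $\Theta$. Put

$$d_j(m)=\min_{Q\in\mathcal Q_j}m[Q].$$

Call $(m_0,\dots,m_j)$ *interior* if it lies in the interior of the cone of moment vectors of positive measures on $\Theta$. We need three classical facts [5, 13].

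(F1) The vector $(m_0,\dots,m_j)$ is interior if and only if $d_j(m)>0$.

(F2) If $(m_0,\dots,m_{j-1})$ is interior, the possible values of the next moment form an interval $[m_j^-,m_j^+]$, and $d_j(m)=\min(m_j-m_j^-,m_j^+-m_j)$. The interval has length at least $Md_{j-1}(m)$.

(F3) The moments of orders $0,\dots,2J-1$ give a bijection from the measures with exactly $J$ atoms, all in $(-M,M)$, onto the interior vectors. Its inverse $\mathsf G$ is Gauss quadrature.

The length bound in (F2) follows from $m_1^+-m_1^-=2Mm_0$ and Skibinsky's identity $m_{j+1}^+-m_{j+1}^-=2M(m_j-m_j^-)(m_j^+-m_j)/(m_j^+-m_j^-)$.

For $S=\sum_{a=1}^Jw_a\delta_{\theta_a}$ define

$$D(S)=\prod_aw_a\prod_{a<b}(\theta_a-\theta_b)^2,\qquad \psi(S)=\prod_a\psi(w_a,\theta_a).$$

Let $\Psi_J(\gamma)=\sum_SD(S)^2$, the sum being over subcollections of $J$ atoms of $\gamma$. This sum is cheap to compute. By de Bruijn's Pfaffian formula [3], $\Psi_J(\gamma)^2$ is the determinant of the matrix with entries $(l-i)\sum_aw_a^2\theta_a^{i+l-1}$, $0\le i,l<2J$, where $a$ runs over all atoms of $\gamma$.

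Let $h_j(\gamma)$ be the minimum of $\int P^2d\gamma$ over monic $P$ of degree $j$. A minimizer can be chosen with all roots in $\Theta$, because projecting a root onto $\Theta$ does not increase $|P|$ there. By the Cauchy–Binet formula, $\sum_SD(S)$ is the Hankel determinant $\prod_{j<J}h_j(\gamma)$. Hence, by Cauchy–Schwarz,

$$\binom{\#\gamma}{J}^{-1}\prod_{j<J}h_j(\gamma)^2\le\Psi_J(\gamma)\le\prod_{j<J}h_j(\gamma)^2.\tag{4}$$

LEMMA 2. *For $J\ge1$ and $\Phi\ge0$,*

$$\int_{\#\gamma\ge J}\Phi\,d\mathbb M=\int\mathbb M(d\xi)\int\frac{\psi(S)\,\Phi(S+\xi)}{\Psi_J(S+\xi)}\,dm.$$

*Here the inner integral is over those $m\in\mathbb R^{2J}$ for which $m-m(\xi)$ is interior, and $S=\mathsf G(m-m(\xi))$.*

PROOF. Insert $1=\sum_SD(S)^2/\Psi_J(\gamma)$ and apply (2). The Jacobian of the bijection in (F3) is the confluent Vandermonde determinant $\prod_aw_a\prod_{a<b}(\theta_a-\theta_b)^4$. On measures with $J$ atoms this gives $\mathbb M(dS)=\psi(S)D(S)^{-2}\,dm(S)$. The factors $D(S)^2$ cancel, and it remains to translate by $m(\xi)$. □

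We also record an estimate for changes of polynomial basis. For $a\le l\le k$,

$$\binom laM^{l-a}\epsilon_a\le\frac{(M\sqrt k)^{l-a}}{(l-a)!}\,\epsilon_l.\tag{5}$$

Let $Q$ have degree $l\le k$, leading coefficient $\pm1$ and all roots in $\Theta$. Its coefficient of $\theta^a$ is at most $\binom laM^{l-a}$ in absolute value. So if $m_a-m_a'=\epsilon_at_a$ for $a\le l$, then

$$|m[Q]-m'[Q]|\le\epsilon_l\sum_{s=0}^l\frac{(M\sqrt k)^s}{s!}\,|t_{l-s}|.\tag{6}$$

2.3. *Summaries of the data.* Let $H_l$ be the Hermite polynomials, defined by $e^{\theta x-\theta^2/2}=\sum_l\theta^lH_l(x)/l!$. The vector $\mathbf H=(H_l/\sqrt{l!})_{0\le l\le k}$ is orthonormal in $L_2(\phi)$. A first pass through the data gives

$$\hat m_l=\frac1n\sum_iH_l(X_i),\qquad \hat g(x)=\sum_{l\le k}\hat m_lH_l(x)/l!.$$

With $v_i=\mathbf H(X_i)/\hat g(X_i)$ and $e_0=(1,0,\dots,0)$, a second pass gives

$$\ell_0=\sum_i\log\hat g(X_i)-n,\qquad b=\frac1{\sqrt n}\sum_i(v_i-e_0),\qquad \hat A=\frac1n\sum_iv_iv_i^\top.$$

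Both passes cost $O(nk)$, since $\hat A$ can be recovered from the sums $\sum_iX_i^l/\hat g(X_i)^2$, $l\le2k$.

For $j=0,1,\dots$, let $\hat P_j$ minimize $\hat m[P^2]$ over monic $P$ of degree $j$, and let $\hat h_j$ be the minimum. Stop at the first index $J$ with $\hat h_J\le\tau_J$. Each minimizer up to that point exists, because the preceding minima are positive. Also $J\ge1$, since $\hat h_0=1$.

Call the data *regular* if $n\ge n_0$, the rule stops with $J\le k/3$, and for all $i$

$$|X_i|\le2\sqrt{\log n},\quad \hat g(X_i)>0,\quad |v_i|\le n^{1/3},\quad \Lambda^{-1}I\preceq\hat A\preceq\Lambda I,\quad |b|\le\Lambda^2.$$

Regularity can be checked from the data. Define

$$y(\gamma)=\Big(\frac{m_l(\gamma)-\hat m_l}{\epsilon_l}\Big)_{0\le l\le k},\qquad \mathcal B=\{\gamma:|y(\gamma)|\le\Lambda^4\},\qquad T(y)=\ell_0+b^\top y-\tfrac12y^\top\hat Ay.$$

Our envelope for the likelihood is

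$$\tilde L(\gamma)=\begin{cases}e^{T(y(\gamma))+1},&\gamma\in\mathcal B,\\ e^{\ell_0-\Lambda^6},&\gamma\notin\mathcal B.\end{cases}$$

LEMMA 3. *For regular data, $L\le\tilde L$ everywhere, and $|\log L(\gamma)-T(y(\gamma))|\le n^{-0.15}$ on $\mathcal B$.*

PROOF. Let $|x|\le2\sqrt{\log n}$. Cauchy's estimate on the circle $|\theta|=\sqrt{\log n}$ gives

$$|H_l(x)|/l!\le n^{5/2}(\log n)^{-l/2}.\tag{7}$$

For $\theta\in\Theta$, the terms with $l>k$ in the generating function therefore sum to at most $n^{-3}$ in absolute value, while $e^{\theta x-\theta^2/2}\ge n^{-o(1)}$. Thus, uniformly in $\gamma$,

$$\hat g(x)+n^{-1/2}y(\gamma)^\top\mathbf H(x)=g_\gamma(x)\{1+O(n^{-2})\}.\tag{8}$$

For $\gamma\ne0$ it follows that $\log L(\gamma)=\ell(y(\gamma))+O(1/n)$, where

$$\ell(y)=\ell_0-\sqrt n\,y_0+\sum_i\log(1+u_i),\qquad u_i=n^{-1/2}v_i^\top y.$$

The function $T$ is the quadratic Taylor polynomial of $\ell$ at zero. For $|y|\le\Lambda^4$ we have $|u_i|\le n^{-1/6}\Lambda^4$ and $\sum u_i^2\le\Lambda^9$. Hence $|\ell-T|\le n^{-1/6}\Lambda^{13}$, which proves both claims on $\mathcal B$.

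On the sphere $|y|=\Lambda^4$ we have $T\le\ell_0+\Lambda^6-\Lambda^7/2$, so $\ell\le\ell_0-\Lambda^6-1$. Since $\ell$ is concave and $\ell(0)=\ell_0$, the same bound holds outside the sphere. □

LEMMA 4. *For regular data and $\gamma\in\mathcal B$,*

$$\tfrac34\hat h_j\le h_j(\gamma)\le2\hat h_j\quad(j<J),\qquad \int\hat P_J^2\,d\gamma\le2\tau_J.$$

*In particular, $h_s(\gamma)\le2M^{2(s-J)}\tau_J$ for $s\ge J$.*

PROOF. Let $P_j$ attain $h_j(\gamma)$ and have its roots in $\Theta$. These polynomials are orthogonal in $L_2(\gamma)$. By (6) and log-convexity, for $a,b\le J$,

$$\Big|\int P_aP_b\,d\gamma-\hat m[P_aP_b]\Big|\le e^{M\sqrt k}\Lambda^4\epsilon_{a+b}\le\frac{\sqrt{\tau_a\tau_b}}{4k}.$$

So every $P=\sum_{a\le J}\beta_aP_a$ satisfies $|\int P^2d\gamma-\hat m[P^2]|\le\frac14\sum\beta_a^2\tau_a$.

Take $P=P_j$ with $j<J$. Then $\hat h_j\le h_j(\gamma)+\tau_j/4$, whence $h_j(\gamma)\ge\frac34\hat h_j>\frac34\tau_j$.

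Next take $P=\hat P_j=P_j+\sum_{a<j}\beta_aP_a$ with $j\le J$, and let $I_j=\int\hat P_j^2d\gamma$. Orthogonality gives $I_j\ge\frac34\sum_{a<j}\beta_a^2\tau_a$, so $I_j\le\hat h_j+\tau_j/4+I_j/3$. Thus $h_j(\gamma)\le I_j\le2\max(\hat h_j,\tau_j)$. For the last claim use the polynomial $\theta^{s-J}\hat P_J$. □

**3. An exact sampler.** For regular data, let $\bar y=\hat A^{-1}b$ be the maximizer of $T$ and put $\bar T=T(\bar y)$. Let $q$ be the density of $(\hat m_l+\epsilon_lY_l)_{0\le l<2J}$ when $Y\sim N(\bar y,\hat A^{-1})$, and let $\bar q$ be its maximum. Set

$$\delta=\frac1{\log\log n},\qquad K=\frac{e^{\bar T+3}}{\bar q}\Big(\frac{4cB}{\delta}\Big)^J\prod_{j<J}\hat h_j^{-2}.$$

QUADRATURE ALGORITHM. If the data are not regular, draw $(\theta_1,\dots,\theta_n)$ from the prior and accept it with probability $\prod_ie^{-(X_i-\theta_i)^2/2}$, repeating until acceptance. Otherwise proceed as follows.

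1. Repeat the following trial until some $\gamma$ is accepted.

   (a) Draw $\xi$ from the Poisson process with intensity $(1+\delta)e^{-w\hat P_J(\theta)^2/\tau_J}\lambda(dw,d\theta)$, by thinning. Toss a fair coin.

   (b) On heads, draw $m\sim q$. If $m-m(\xi)$ is interior, put $S=\mathsf G(m-m(\xi))$ and $\gamma=S+\xi$. If also $\gamma\in\mathcal B$, accept it with probability $W/K$, where
   $$W=\frac{\tilde L(\gamma)\,\psi(S)}{q(m)\,\Psi_J(\gamma)}\cdot\frac{\exp(\int\hat P_J^2\,d\xi/\tau_J)}{(1+\delta)^{\#\xi}}.$$

   (c) On tails, and only if $\xi=0$, draw $\gamma$ from $n^{-2c}\mathbb M$. If $\gamma\notin\mathcal B$, accept it with probability $n^{2c}\tilde L(\gamma)/K$.

2. With probability $1-L(\gamma)/\tilde L(\gamma)$, return to Step 1.

3. Draw $\theta_1,\dots,\theta_n$ given $\gamma$ as in Lemma 1. Output them with probability $(1-1/n)^n/\chi$, and otherwise return to Step 1.

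We check that the stated probabilities are at most one. In Step 1(b), the first $2J$ moments of $\gamma$ equal $m$. Maximizing $T$ over the remaining coordinates gives $e^{T(y(\gamma))}\le e^{\bar T}q(m)/\bar q$. The binomial theorem gives $\binom{J+N}J\le(2/\delta)^J(1+\delta)^N$. By (4) and Lemma 4, therefore,

$$\frac1{\Psi_J(\gamma)}\le\Big(\frac4\delta\Big)^J(1+\delta)^{\#\xi}\prod_{j<J}\hat h_j^{-2}.$$

Also $\psi(S)\le(cB)^J$ and $\int\hat P_J^2d\xi\le2\tau_J$. Together these give $W\le K$.

For Step 1(c), note that $\bar T\ge\ell_0$ and $\bar q\le(n\Lambda)^J$, and that $\hat h_j\le\hat m_{2j}\le n^C$ by (7). Hence

$$K\ge e^{\ell_0}n^{-Ck}\ge n^{2c}e^{\ell_0-\Lambda^6}.\tag{9}$$

Step 2 is justified by Lemma 3. The probability in Step 3 lies in $[1/4,1]$, because $(1-1/n)^n\le\chi\le1$.

THEOREM 5. *Under* A1, *for every data set the algorithm stops almost surely, and its output has exactly the posterior distribution of $(\theta_1,\dots,\theta_n)$ under* (1).

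PROOF. The case of irregular data is ordinary rejection sampling. Otherwise let $p_0$ be the probability that $\xi=0$. The law of $\xi$ has density $p_0(1+\delta)^{\#\xi}\exp(-\int\hat P_J^2d\xi/\tau_J)$ with respect to $\mathbb M$. By Lemma 4, each discrete measure in $\mathcal B$ has at least $J$ atoms. Lemma 2 then shows that one trial produces an accepted measure in $d\gamma$ with probability

$$\frac{p_0}{2K}\,\tilde L(\gamma)\,\mathbb M(d\gamma)\tag{10}$$

on $\mathcal B$. Step 1(c) gives the same expression off $\mathcal B$. Thus Step 1 returns a draw from the law proportional to $\tilde L\,d\mathbb M$, and Step 2 converts it to the law proportional to $L\,d\mathbb M$. Step 3 removes the factor $\chi$ in Lemma 1. □

**4. Running time.** Assume A2. Let $F^*=n^{-1}\sum_i\delta_{\mu_i}$, $g=g_{F^*}$ and $y^*=y(F^*)$. For a positive function $f$, let $\mathsf M(f)=\int\mathbf H\mathbf H^\top f\phi$. The information matrix for the moments is $A=\mathsf M(1/g)$. A subscript $(N)$ denotes the leading $N\times N$ block of a matrix.

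4.1. *The information matrix.* The proposal uses the marginal covariance of the first $2J$ moments. Our lower bound on posterior mass will use their conditional covariance, with the higher moments held fixed. The next lemma shows that the two determinants differ by a factor of only $e^{O(k)}$.

LEMMA 6. *We have $A\preceq k^{-3}\Lambda I$ and $A^{-1}\preceq\mathsf M(g)\preceq k^{-3}\Lambda I$. For $N\le k+1$,*

$$\det A_{(N)}\cdot\det(A^{-1})_{(N)}\le e^{M^2N}.$$

PROOF. Both $g$ and $1/g$ are at most $e^{M^2/2}(e^{Mx}+e^{-Mx})$. On polynomials of degree at most $k$, differentiation has norm $\sqrt k$ in $L_2(\phi)$. Taylor's formula then gives

$$\int P^2e^{\pm Mx}\phi=e^{M^2/2}\int P(x\pm M)^2\phi\le e^{M^2/2+2M\sqrt k}\int P^2\phi.$$

This proves the upper bounds on $A$ and $\mathsf M(g)$. By Cauchy–Schwarz,

$$(a^\top y)^2=\Big\{\int(a^\top\mathbf H)(y^\top\mathbf H)\phi\Big\}^2\le\{a^\top\mathsf M(g)a\}\{y^\top Ay\}$$

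for all $a$ and $y$, so $A^{-1}\preceq\mathsf M(g)$.

Let $U$ be an $N\times N$ Hermitian matrix with density proportional to $e^{-\operatorname{tr}U^2/2}$. Its eigenvalues have density proportional to $\prod_{a<b}(x_a-x_b)^2\prod_a\phi(x_a)$. Andréief's identity therefore gives

$$\det\mathsf M(g^{\pm1})_{(N)}=\mathbb Ee^{\pm Z},\qquad Z=\operatorname{tr}\log g(U).$$

We now use the concentration argument of [11]. The function $\log g$ is $M$-Lipschitz. By the Hoffman–Wielandt inequality, $Z$ is $M\sqrt N$-Lipschitz in the Frobenius norm, for which $U$ is standard normal. Gaussian concentration [2] gives $\mathbb Ee^{\pm(Z-\mathbb EZ)}\le e^{M^2N/2}$. Multiply these two bounds and use $A^{-1}\preceq\mathsf M(g)$. □

Call the data *typical* if they are regular and

$$|y^*|^2\le\Lambda,\qquad \tfrac12A\preceq\hat A\preceq2A,\qquad (y^*-\bar y)^\top\hat A(y^*-\bar y)\le6k.\tag{11}$$

The following lemma is proved in the Appendix.

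LEMMA 7. *Under* A1 *and* A2, *the data are typical with probability at least $1-C/k$.*

4.2. *A lower bound on posterior mass.* The envelope constant $K$ is useful only if it nearly matches the mass of the target. This must hold even when the moments of $F^*$ lie on or near the boundary of the moment cone.

LEMMA 8. *For typical data,*

$$\int_{\mathcal B}\tilde L\,d\mathbb M\ge e^{-Ck}\,\delta^J\,(n^2\tau_J)^c\,K.$$

PROOF. We apply Lemma 2 with a slightly larger number $J'$ of nodes, restricting $m$ to an ellipsoid and $\xi$ to measures of small mass.

*Step 1: a center inside the cone.* Let $m^*=m(F^*)$, and let $r$ be the least index with $d_r(m^*)\le\Lambda^{-3}\epsilon_r$. Since $d_0(m^*)=1$ and $d_l(m^*)\le(2M)^l$, we have $1\le r\le\lceil k/2\rceil$. Let $Q^*\in\mathcal Q_r$ attain $d_r(m^*)$. Let $j=2J'-1$ be whichever of $r$ and $r+1$ is odd.

Define $m^\circ\in\mathbb R^{j+1}$ as follows. For $l<r$ put $m_l^\circ=m_l^*$. By (F2), the range of the $r$th moment has length at least $M\Lambda^{-3}\epsilon_{r-1}$. Obtain $m_r^\circ$ by moving $m_r^*$ a distance $\Lambda^{-3}\epsilon_{r-1}$ toward the midpoint of that range, stopping at the midpoint if it is reached. If $j>r$, let $m_j^\circ$ be the midpoint of its own range. By (F2), $d_j(m^\circ)\ge\min(1,M/2)^2\Lambda^{-3}\epsilon_{r-1}$. As $\epsilon_j\le k\epsilon_{r-1}$, we obtain

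$$d_j(m^\circ)\ge3\Lambda^{-4}\epsilon_j,\qquad m^\circ[Q^*]\le2\Lambda^{-3}\epsilon_r.\tag{12}$$

*Step 2: $J\le J'\le J+C\sqrt k$.* The polynomial $Q^*$ has one of the forms $P^2$, $(M\pm\theta)P^2$ or $(M^2-\theta^2)P^2$. Multiplying by $\theta^2$, $M\pm\theta$ or $M^2-\theta^2$, respectively, gives the square of a monic polynomial of degree $J'$. So $h_{J'}(F^*)\le C\Lambda^{-3}\epsilon_r<\frac34\tau_{J'}$. Since $F^*\in\mathcal B$, Lemma 4 forces $J'\ge J$.

Suppose $s=J'-2\ge J$. Then $2s<r$, so

$$\Lambda^{-3}\epsilon_{2s}<d_{2s}(m^*)\le h_s(F^*)\le2M^{2(s-J)}\Lambda^5\epsilon_{2J}.$$

With $p=2(s-J)$ we have $\epsilon_{2s}/\epsilon_{2J}\ge\sqrt{p!}$. Hence $\sqrt{p!}\le2M^p\Lambda^8$, which gives $p\le C\sqrt k$.

*Step 3: the region of integration.* Let $\Omega=\operatorname{diag}(\Lambda^{12}4^{l-j})_{0\le l\le j}$ and

$$E=\{(m_l^\circ+\epsilon_lt_l)_{l\le j}:\ t^\top(A_{(j+1)}+\Omega)t\le j+1\},\qquad \eta=\Lambda^{-4}\epsilon_j(2M)^{-j}.$$

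Then $\eta\le1$ by (12), and $\eta\ge e^{-Ck}\tau_J\ge1/n$ because $j\ge2J-1$. On $E$ we have $|t_l|\le\Lambda^{-5}2^{j-l}$. By (6), every $Q$ of degree $a\le j$, with leading coefficient $\pm1$ and roots in $\Theta$, satisfies

$$|m[Q]-m^\circ[Q]|\le\Lambda^{-4}2^{j-a}\epsilon_a,\qquad m\in E.\tag{13}$$

Fix $m\in E$ and $\xi$ with $|\xi|\le\eta$. Members of $\mathcal Q_j$ are at most $(2M)^j$ on $\Theta$, so (12) and (13) give $d_j(m-m(\xi))\ge\Lambda^{-4}\epsilon_j>0$. Therefore $S=\mathsf G(m-m(\xi))=\sum_aw_a\delta_{\theta_a}$ exists. Testing against $(M+\theta)\prod_{b\ne a}(\theta-\theta_b)^2\in\mathcal Q_j$ shows that every $w_a\ge\eta$. Put $\gamma=S+\xi$.

*Step 4: the higher moments of $\gamma$.* Let $\rho_1,\dots,\rho_r$ be the roots of $Q^*$, and put $Q_a=\prod_{s\le a}(\theta-\rho_s)$. For $j\le l\le k$, Newton interpolation at these roots gives

$$\theta^l=\sum_{a<r}\alpha_aQ_a(\theta)+\alpha_r(\theta)Q_r(\theta).$$

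The coefficients are divided differences, so $|\alpha_a|\le\binom laM^{l-a}$ on $\Theta$ for all $a\le r$. For $a<r$, the quantity $|\int Q_a\,d(\gamma-F^*)|$ is bounded by (13). For the last term, $|Q_r|=Q^*$ on $\Theta$, and (12) and (13) give $\int Q^*d(\gamma+F^*)\le4\Lambda^{-3}\epsilon_r$. Writing $z=y(\gamma)-y^*$ and using (5), we find

$$|z_l|\le4\Lambda^{-3}\sum_{a\le r}\frac{(2M\sqrt k)^{l-a}}{(l-a)!}\le\Lambda^{-2},\qquad j\le l\le k.$$

For $l<j$ we have $|z_l-t_l|\le\Lambda^{-3}$ by construction. So $z$ differs from $(t,0,\dots,0)$ by at most $2\Lambda^{-2}$ in each coordinate. Lemma 6 now gives $z^\top Az\le3k$ and $|z|^2\le\Lambda$. With (11), this shows that

$$\gamma\in\mathcal B,\qquad \tilde L(\gamma)\ge e^{\bar T-Ck}.$$

In particular $|\gamma|\le2$. All the $w_a$ then lie in $[1/n,2]$, so $\psi(S)\ge e^{-Ck}$ by A1. Finally, (4), Lemma 4 and Step 2 give

$$\Psi_{J'}(\gamma)\le\prod_{s<J}(2\hat h_s)^2\prod_{s=J}^{J'-1}\big(2M^{2(s-J)}\Lambda^5\epsilon_{2J}\big)^2\le e^{Ck}\prod_{s<J}\hat h_s^2\prod_{l=2J}^{j}\epsilon_l.\tag{14}$$

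*Step 5: volumes.* A ball of radius $\sqrt{j+1}$ in $\mathbb R^{j+1}$ has volume at least one. Hence $\operatorname{vol}E\ge\det(A_{(j+1)}+\Omega)^{-1/2}\prod_{l\le j}\epsilon_l$. Since $A\succeq\Lambda^{-1}I$,

$$\det(A_{(j+1)}+\Omega)\le\det A_{(j+1)}\prod_{s\ge0}(1+\Lambda^{13}4^{-s})\le e^{Ck}\det A_{(j+1)},$$

because the logarithm of the product is $O(\log^2\Lambda)$. By Fischer's inequality and Step 2,

$$\det A_{(j+1)}\le\Lambda^{2(J'-J)}\det A_{(2J)}\le e^{Ck}\det A_{(2J)}.$$

By Lemma 6 and (11), $\det A_{(2J)}\le e^{Ck}/\det(\hat A^{-1})_{(2J)}$. Since $1/\bar q=(2\pi)^J\{\det(\hat A^{-1})_{(2J)}\}^{1/2}\prod_{l<2J}\epsilon_l$, we conclude that

$$\operatorname{vol}E\ge e^{-Ck}\,\bar q^{-1}\prod_{l=2J}^j\epsilon_l.\tag{15}$$

The intensity $\lambda$ is dominated by that of a gamma process, whose total mass has the Gamma$(c,1)$ law. Therefore

$$\mathbb M(|\xi|\le\eta)\ge\frac{n^{2c}\eta^c}{e\,\Gamma(c+1)}\ge e^{-Ck}(n^2\tau_J)^c.\tag{16}$$

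Insert the bounds of Step 4, (15) and (16) into Lemma 2 with $J'$ nodes. The products of the $\epsilon_l$ cancel, leaving

$$\int_{\mathcal B}\tilde L\,d\mathbb M\ge e^{-Ck}(n^2\tau_J)^c\,e^{\bar T}\,\bar q^{-1}\prod_{s<J}\hat h_s^{-2}.$$

This is the assertion, by the definition of $K$. □

4.3. *The cost of a draw.* It remains to bound $p_0$ in (10). With $\beta=\hat P_J^2/\tau_J$, Frullani's integral gives

$$-\log p_0=(1+\delta)\,c\int\log\frac{n^2+\beta(\theta)}{1+\beta(\theta)}\,f_0(\theta)\,d\theta.\tag{17}$$

The logarithm lies in $[0,2\log n]$, so the part multiplied by $\delta$ is $O(k)$. Because $n^2\tau_J\ge1$, the logarithm is also at most $\log(2n^2\tau_J)+2\log_+(1/|\hat P_J|)$. Factoring the monic polynomial $\hat P_J$ shows that $\int\log_+(1/|\hat P_J|)f_0\le2BJ$. Hence

$$p_0\ge e^{-Ck}(n^2\tau_J)^{-c}.\tag{18}$$

The power of $n^2\tau_J$ here cancels the one in Lemma 8, and this gives the main result.

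THEOREM 9. *Assume* A1 *and* A2, *and let $n\ge n_0$. With probability at least $1-C\log\log n/\log n$, uniformly in $\mu_1,\dots,\mu_n$, the data are typical. For typical data the following hold, expectations being over the randomness of the algorithm.*

(i) *One execution of Step* 1 *has expected cost at most*
$$\exp\Big(C\,\frac{\log n\,\log\log\log n}{\log\log n}\Big)=n^{o(1)}.$$

(ii) *The expected number of evaluations of $L$ is at most* 12.

(iii) *An exact posterior draw, including the computation of the summaries, has expected cost at most $Cn\log n$.*

PROOF. The probability bound is Lemma 7. By (10), (18) and Lemma 8, a trial succeeds with probability at least $e^{-Ck}\delta^k$. A trial uses only the summaries. It handles matrices of order $O(k)$, one polynomial of degree $J$, and a Poisson number of atoms with mean at most $4c\log n$. Its expected cost is thus at most a power of $\log n$, and Wald's identity gives (i).

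By Lemma 8 and (9), $\int_{\mathcal B}\tilde L\,d\mathbb M\ge e^{\ell_0}n^{-Ck}$. The integral over the complement is at most $n^{2c}e^{\ell_0-\Lambda^6}$. So the output of Step 1 lies in $\mathcal B$ with probability at least $1-1/n$. By Lemma 3 it passes Step 2 with probability at least $1/3$. Step 3 is passed with probability at least $1/4$, which proves (ii).

The number of atoms proposed in a trial is at most $J$ plus a Poisson variable with mean $O(\log n)$. Dividing its exponential moment by the success probability shows that the output of Step 1 satisfies

$$\mathbb Ee^{\#\gamma}\le n^C.\tag{19}$$

Hence $\mathbb E\#\gamma\le C\log n$. Steps 2 and 3 cost $O(n+n\,\#\gamma)$ and the summaries cost $O(nk)$. Wald's ident
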